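# The Price of Efficiency in Learning-to-Learn with Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta algorithm for linear feature learning observes many regression tasks, with $n$ examples each, and returns a positive semidefinite matrix for Ridge Regression to use on future tasks. Known bounds on its excess transfer risk contain a term that does not vanish as the number of tasks grows. We ask how much of this term is forced by computation, and we determine the answer up to absolute constants. Let $\kappa\le n$ be the trace budget of the comparator times the operator norm of the input covariance, and let predictions be clipped to $[-1,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, the smallest excess transfer risk that can be guaranteed in polynomial time is of order $\min\{\kappa n^{-3/4},(\kappa/n)^{2/3}\}$, whereas exhaustive search guarantees $O(\kappa/n)$. The lower bound holds whatever matrix is returned, and an incremental algorithm attains it. We also find the exact order when the output may exceed the trace budget only by a given factor. In particular, if the optimal risk is $\varepsilon$, an efficient algorithm that respects the budget can guarantee order $\sqrt\varepsilon$ and no better, even with polynomially many examples per task.

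## 1 INTRODUCTION

In learning-to-learn (LTL), datasets from past tasks are used to select a learning algorithm for future tasks from the same environment [5]. A basic instance is linear feature learning [3, 16]. The candidates are versions of Ridge Regression indexed by a positive semidefinite (PSD) matrix $D$. The benchmark is the smallest transfer risk among matrices of trace at most $1/\lambda$.

Maurer [16] analysed the batch method that minimizes the average training error of Ridge Regression over this set. Denevi, Ciliberto, Stamos and Pontil [9] proposed to minimize the same objective incrementally, and stated a bound of the same order. Both bounds consist of terms that vanish with the number of tasks $T$, plus a common term of order $n^{-1/2}$. This suggests that the residual term is statistical and that efficiency is free. The incremental analysis, however, relies on the training error being convex in $D$, and it is not (Sec. 3.1). One is led to ask: *given polynomially many tasks, how close to the best representation can a polynomial time meta algorithm get?*

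Later efficient methods optimize convex surrogates or relaxations [7, 10, 11]. For Lipschitz losses, [10, 11] obtain a within-task term of order $n^{-1/2}$, measured against the best linear predictor of each task and depending on the covariance of these predictors. Rates of order $1/n$ are known for well-specified low rank models with well-behaved inputs [6, 12, 19]. The distribution-free theory of [1] concerns sample complexity. On the computational side, Sharma [18] proves that several tuning problems across tasks are NP-hard, while a scalar ridge parameter can be tuned in polynomial time. We know of no published computational lower bound on the excess transfer risk of Ridge Regression.

Our main result answers the question up to absolute constants (Thm. 3). Write $\kappa=\|C_\rho\|_\infty/\lambda$, where $C_\rho$ is the input covariance. With clipped predictions, and unless $\mathrm{NP}=\mathrm{RP}$, the best efficient guarantee is
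$$\Theta\big(\min\{\kappa\,n^{-3/4},\ (\kappa/n)^{2/3}\}\big).$$
The batch method guarantees $O(\kappa/n)$. The leading part of the residual term is therefore computational, and its exponent is not $1/2$. We also obtain the whole trade-off between excess risk and the trace of the output. It implies that no efficient meta algorithm whose output respects the trace budget can satisfy the bound of [9, Thm. 2].

The upper bound comes from running the algorithm of [9] on a known convex surrogate, with an enlarged budget. Most of the work is in the matching lower bound, a hardness result for proper learning in the sense of Pitt and Valiant [17]. We encode a Boolean formula in small problems that require extrapolating from two examples to a third. A meta algorithm could avoid solving them by regularizing so little that the third example is memorized. We prevent this by hiding that example among decoys and adding tasks in which the same inputs carry pure noise. The exponents result from balancing these two ways of failing.

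Sec. 2 sets up the problem and Sec. 3 describes the incremental algorithm. Sec. 4 states and proves the main theorem, with intermediate proofs deferred to the appendix. Sec. 5 compares efficient and batch LTL, and Sec. 6 lists open questions.

## 2 PROBLEM FORMULATION

Inputs lie in the unit ball of $\mathbb R^d$, labels lie in $[-1,1]$, and the loss is the square loss. The expected and empirical risks of a linear predictor $w$ are $\mathcal R_\mu(w)$ and $\mathcal R_Z(w)$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### 2.1 Linear Feature Learning

Given a PSD matrix $D$ and a dataset $Z=(X,\mathbf y)$ of $n$ examples, Ridge Regression returns
$$A_D(Z)=\operatorname*{argmin}_{w\in\operatorname{Ran}(D)}\ \mathcal R_Z(w)+w^\top D^\dagger w=DX^\top(XDX^\top+nI)^{-1}\mathbf y .$$
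An environment $\rho$ is a distribution over tasks $\mu$. The transfer risk of $D$ is
$$\mathcal E(D)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{Z\sim\mu^n}\,\mathcal R_\mu(A_D(Z)).$$
We write $\mathcal E^c(D)\le\mathcal E(D)$ for the same quantity when test predictions are clipped to $[-1,1]$. Sec. 5.3 shows why clipping is needed.

Replacing an example $(x,y)$ by $(-x,-y)$ changes none of these objects. All our theorems therefore hold equally for labels in $[0,1]$, as assumed in [9].

Let $\mathfrak D_\lambda=\{D\succeq0:\operatorname{tr}D\le1/\lambda\}$, and let $D_*$ minimize $\mathcal E$ over $\mathfrak D_\lambda$. With $C_\rho=\mathbb E_{\mu\sim\rho}\mathbb E_{(x,y)\sim\mu}[xx^\top]$, we say that $(\rho,\lambda)$ has *complexity at most $\kappa$* if
$$\|C_\rho\|_\infty/\lambda\le\kappa .$$
This quantity plays the role of a number of features. For instance, if inputs are uniform on the sphere, the budget needed to give unit variance to $k$ orthogonal features has complexity $k$.

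### 2.2 Efficient Meta Algorithms

A meta algorithm receives $\lambda$ and $T$ independent datasets from the environment, and returns a PSD matrix. It is *efficient* if it runs in randomized polynomial time, with rational inputs and output. We allow the output to exceed the budget by a factor $s\in[1,\infty]$, that is, to lie in $\mathfrak D_{\lambda/s}$. For $s=\infty$ every PSD matrix is allowed.

**Definition 1 (Floor).** A meta algorithm *attains level $\varepsilon$* at $(n,\kappa,s)$ if there is a polynomial $P$ with the following property. For every $d$ and every $(\rho,\lambda)$ of complexity at most $\kappa$, given $T\ge P(d,1/\lambda)$ datasets of size $n$, it returns with probability at least $2/3$ a matrix $D\in\mathfrak D_{\lambda/s}$ such that
$$\mathcal E^c(D)-\mathcal E(D_*)\le\varepsilon .$$
The *floor* $F(n,\kappa,s)$ is the infimum of the levels attained by efficient meta algorithms. The algorithm and the polynomials may depend on $n,\kappa,s,\varepsilon$.

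For $0<\kappa\le n$ we will use
$$\beta_\kappa(s)=\min\Big\{\frac1{s^2},\frac\kappa{s^3}\Big\},\qquad s_*=\min\big\{n^{1/4},(n/\kappa)^{1/3}\big\}\ge1 .$$
Treating $\kappa\le n^{1/4}$ and $\kappa\ge n^{1/4}$ separately gives
$$\beta_\kappa(s_*)=\frac{\kappa s_*}{n}=\min\big\{\kappa n^{-3/4},(\kappa/n)^{2/3}\big\}.\tag{1}$$

## 3 ONLINE LEARNING-TO-LEARN

### 3.1 The Future Empirical Risk Is Not Convex

Put $K=XDX^\top/n$ and $u=\mathbf y/\sqrt n$. The training error of Ridge Regression is
$$\mathcal L_Z(D)=\mathcal R_Z(A_D(Z))=u^\top(I+K)^{-2}u,$$
and its expectation $\hat{\mathcal E}(D)$ is the future empirical risk. In [9, Prop. 1], convexity of $\mathcal L_Z$ is deduced from matrix convexity of $A\mapsto A^{-2}$, which is false. For a counterexample, take $n=d=2$, $X=I$ and $\mathbf y=(1,1)$. For $t\ge1$,
$$\mathcal L_Z\begin{pmatrix}1&1\\1&t\end{pmatrix}=\frac{2\big((t+1)^2+4\big)}{(3t+5)^2}.$$
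This equals $1/5$ at $t=5$ and tends to $2/9>1/5$. A bounded convex function on $[1,\infty)$ cannot increase.

### 3.2 A Convex Surrogate with a Larger Budget

As in [3, 10, 11], we use the optimal value of the regularized problem instead:
$$\mathcal S_Z(D)=u^\top(I+K)^{-1}u,\qquad\mathcal S(D)=\mathbb E_{\mu\sim\rho}\mathbb E_{Z\sim\mu^n}\,\mathcal S_Z(D).$$
It overestimates the training error, but enlarging $D$ compensates for most of the difference.

**Proposition 2 (Properties of the Surrogate).**

1. On PSD matrices, $\mathcal S_Z$ is convex, $\|\nabla\mathcal S_Z\|_2\le1$, and $0\le\mathcal L_Z\le\mathcal S_Z\le1$.
2. If $(\rho,\lambda)$ has complexity at most $\kappa$, $D\in\mathfrak D_\lambda$ and $1\le s<\infty$, then
$$\mathcal S(sD)-\hat{\mathcal E}(D)\le\min\big\{8\beta_\kappa(s),\ \hat{\mathcal E}(D)^{1/2}/s\big\}.$$

The proof is in Appendix A.

> **Algorithm 1** Projected stochastic gradient applied to $\mathcal S$
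>
> **Input:** $T$, $\lambda>0$, $1\le s<\infty$. Set $D^{(1)}=0$.
>
> **For** $t=1$ to $T$: receive $Z_t=(X_t,\mathbf y_t)$ and compute
> $$g_t=X_t^\top\big(X_tD^{(t)}X_t^\top+nI\big)^{-1}\mathbf y_t,\qquad D^{(t+1)}=\operatorname{proj}_{\mathfrak D_{\lambda/s}}\Big(D^{(t)}+\frac{s}{\lambda\sqrt t}\,g_tg_t^\top\Big).$$
>
> **Return** $\bar D_T=\frac1T\sum_{t=1}^TD^{(t)}$.

The algorithm stores one dataset at a time, and each projection costs one eigendecomposition [9, App. E]. The update map is Lipschitz, so polynomially many bits of precision suffice. We ignore rounding from now on.

## 4 THEORETICAL ANALYSIS

Our main result says that Algorithm 1 is optimal among all efficient meta algorithms, incremental or not.

**Theorem 3 (The Floor of Efficient LTL).** There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $0<\kappa\le n$ and $s\in[1,\infty]$. Unless $\mathrm{NP}=\mathrm{RP}$,
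$$c\,\beta_\kappa(\min\{s,s_*\})\le F(n,\kappa,s)\le22\,\beta_\kappa(\min\{s,s_*\}).$$
The upper bound is unconditional and is given by Algorithm 1 with parameter $\min\{s,s_*\}$. In particular,
$$F(n,\kappa,\infty)=\Theta\big(\min\{\kappa n^{-3/4},(\kappa/n)^{2/3}\}\big),\qquad F(n,\kappa,1)=\Theta(\min\{1,\kappa\}).$$

### 4.1 Error Decomposition

We first compare the transfer risk with the future empirical risk. For Lipschitz losses, a stability bound of this form appears in [10]. Appendix B proves the following version for the square loss.

**Proposition 4 (Generalization Error Bound).** For every PSD matrix $D$,
$$\hat{\mathcal E}(D)\le\mathcal E(D)\qquad\text{and}\qquad\mathcal E^c(D)\le\hat{\mathcal E}(D)+\frac{14\operatorname{tr}(DC_\rho)}n .$$
If $\operatorname{tr}D\le n$, then also $\mathcal E(D)\le\hat{\mathcal E}(D)+9\operatorname{tr}(D)/n$.

Since $\hat{\mathcal E}\le\mathcal S$ and $\hat{\mathcal E}(D_*)\le\mathcal E(D_*)$,
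$$\mathcal E^c(\bar D_T)-\mathcal E(D_*)\le\underbrace{\mathcal E^c(\bar D_T)-\hat{\mathcal E}(\bar D_T)}_{\text{generalization}}+\underbrace{\mathcal S(\bar D_T)-\mathcal S(sD_*)}_{\text{optimization}}+\underbrace{\mathcal S(sD_*)-\hat{\mathcal E}(D_*)}_{\text{relaxation}}.\tag{2}$$

For the middle term we use a standard result ([8, 14]; see [9, App. D]). Consider i.i.d. convex, $[0,1]$-valued losses with gradients of norm at most $1$, on a closed convex set of diameter at most $R$. With steps $R/\sqrt{2t}$, the averaged projected gradient iterate has excess risk at most $R\sqrt{2/T}+\sqrt{8\log(2/\delta)/T}$ with probability at least $1-\delta$.

PSD matrices have nonnegative inner products, so we may take $R=\sqrt2\,s/\lambda$. The middle term is then at most
$$\Delta_T=\frac{2s}{\lambda\sqrt T}+\sqrt{\frac{8\log(2/\delta)}T}.$$
Props. 2 and 4 bound the other two terms, which gives the following.

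**Proposition 5 (Online LTL Bound).** If $(\rho,\lambda)$ has complexity at most $\kappa$, then with probability at least $1-\delta$,
$$\mathcal E^c(\bar D_T)-\mathcal E(D_*)\le8\beta_\kappa(s)+\frac{14s\kappa}n+\Delta_T .$$

### 4.2 Encoding a Formula in Extrapolation Tests

We use the PCP theorem [4] in the form given by Feige [13]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some absolute $\zeta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\zeta$ fraction of the clauses. We call the latter *far from satisfiable*.

Ridge Regression with weights $\omega_i\ge0$ minimizes $\sum_i\omega_i(y_i-\langle w,x_i\rangle)^2+w^\top D^\dagger w$ over $\operatorname{Ran}(D)$. A point drawn $k$ times in a dataset has weight $k/n$.

A *test* consists of two *support* points $(x_1,y_1),(x_2,y_2)$ and a *query* point $(x_0,y_0)$. Let $w$ be the ridge solution with representation $G$ on the two support points, with weights $\omega_1,\omega_2$. The test *fails* at $(G,\omega_1,\omega_2)$ if $|\langle w,x_0\rangle-y_0|>\epsilon_0$, where $\epsilon_0$ is the constant in the next lemma.

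**Lemma 6 (Extrapolation Tests).** There are absolute constants $\epsilon_0,\alpha\in(0,1)$ with the following property. From a formula with $M$ clauses one can compute, in polynomial time, a list of tests in $\mathbb R^{d_0}$ and a number $\tau>0$, with $d_0,\tau\lesssim M$, such that:

1. For a uniformly random test, $\Sigma_i=\mathbb E[x_ix_i^\top]$ satisfies $\|\Sigma_i\|_\infty\lesssim1/\tau$ for $i=0,1,2$.
2. If the formula is satisfiable, there is a PSD matrix $G^\circ$ of trace $\tau$ with $x_0^\top G^\circ x_0\lesssim1$ in every test. Moreover, for every test, every $\theta>0$ and all weights $\omega_0,\omega_1,\omega_2\ge0$, the ridge solution with representation $\theta G^\circ$ on the three points satisfies
$$|\langle w,x_i\rangle-y_i|\lesssim\frac1{1+\theta\min\{\omega_1,\omega_2\}},\qquad i=0,1,2.$$
3. If the formula is far from satisfiable, then for every PSD $G$ and all $\omega_1,\omega_2\ge0$, at least an $\alpha$ fraction of the tests fail.

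The proof is in Appendix C.

### 4.3 Hiding the Queries among Decoys

In a task, queries also occur in the training set, so Lemma 6 does not yet bound the transfer risk. The next construction makes memorizing them costly.

Fix integers $1\le q\le m$ and view $\mathbb R^d$, with $d=md_0$, as $m$ blocks. Draw the following independently:

- uniformly random tests $\mathsf t_1,\dots,\mathsf t_m$, where the points $(x_{j,i},y_{j,i})$ of $\mathsf t_j$ are placed in block $j$;
- a uniformly random tuple $(j_1,\dots,j_q)$ of distinct *active* blocks;
- uniformly random multipliers $\sigma_1,\dots,\sigma_q\in\{\pm\frac12\}$.

These data define a *signal task* and a *noise task*. Each generates an example by drawing one of the slots below. Here $\xi$ is a uniform sign, drawn afresh for every example.

| Slot | Probability | Signal task | Noise task |
|---|---|---|---|
| support $(k,i)$, $k\le q$, $i\in\{1,2\}$ | $1/(4q)$ | $(x_{j_k,i},\ \sigma_ky_{j_k,i})$ | $(0,0)$ |
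| query $j=j_k$, active | $1/(2m)$ | $(x_{j,0},\ \sigma_ky_{j,0})$ | $(x_{j,0},\ \xi)$ |
| query $j$, inactive | $1/(2m)$ | $(x_{j,0},\ 0)$ | $(x_{j,0},\ \xi)$ |

Call the two environments $\rho_{\rm sig}$ and $\rho_{\rm noi}$, and mark their transfer risks accordingly. Every predictor has risk at least $1/2$ on a noise task.

**Proposition 7 (Transfer Risk Gap).** There are absolute constants $C_1$ and $c_1$, with $C_1$ and $1/c_1$ positive integers, such that the following holds for $0<\theta\le n$ and $1/\lambda=\theta m\tau$.

1. Both environments have complexity at most $C_1\theta$.
2. If the formula is satisfiable, some $D^\circ\in\mathfrak D_\lambda$ satisfies
$$\mathcal E_{\rm sig}(D^\circ)\le C_1\frac{q^2}{\theta^2},\qquad\mathcal E_{\rm noi}(D^\circ)\le\frac12+C_1\frac{\theta^2}{mn}.$$
3. If the formula is far from satisfiable, every PSD matrix $D$ satisfies
$$\mathcal E^c_{\rm sig}(D)+\mathcal E^c_{\rm noi}(D)\ge\frac12+c_1\min\Big\{\frac qm,\frac mn\Big\}.$$
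If moreover $D\in\mathfrak D_{\lambda/s}$ and $m\ge C_1s\theta$, then $\mathcal E^c_{\rm sig}(D)\ge c_1q/m$.

The proof is in Appendix D.

**Remark 1 (From a Gap to Hardness).** Fix all parameters other than the formula. Then $d$ and $1/\lambda$ are at most linear in $M$, and datasets can be sampled in polynomial time, up to exponentially small error.

Suppose $e_1<e_2$ do not depend on the formula, and that for formulas far from satisfiable every admissible $D$ has $\mathcal E^c(D)\ge e_2$. Suppose also that, for satisfiable formulas, an efficient meta algorithm finds an admissible $D$ with $\mathcal E^c(D)\le e_1$, with probability $2/3$, from polynomially many examples. We can run it, check admissibility, and estimate $\mathcal E^c(D)$ on fresh tasks, since the clipped loss lies in $[0,4]$. This distinguishes the two kinds of formula. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [15].

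**Proof of Thm. 3.** *Upper bound.* For $s\le s_*$, Eq. (1) gives $s\kappa/n\le\beta_\kappa(s_*)\le\beta_\kappa(s)$. Apply Prop. 5 with parameter $\min\{s,s_*\}$ and $\delta=1/3$. Polynomially many tasks make $\Delta_T$ smaller than any fixed positive number.

*Dilution.* In both lower bounds we mix an environment, with weight $p$, with the task concentrated at $(0,0)$. This multiplies all risks and the complexity by $p$. We choose a rational $p$ between $\frac12\min\{1,\kappa/(C_1\theta)\}$ and $\min\{1,\kappa/(C_1\theta)\}$, so that the complexity is at most $\kappa$.

*Lower bound for $s\ge s_*$.* Fix integers $a$ and $r_0\ge2a$ with $C_1/a^2\le c_1/4$ and $2C_1a^2/r_0^2\le c_1/4$. Take $n_0\ge r_0^4$ and set
$$r=\max\{r_0,\lfloor s_*\rfloor\},\qquad q=\lceil n/r^4\rceil,\qquad m=qr^2,\qquad\theta=aqr .$$
Then $s_*/2\le r\le r_0s_*$ and $r^4\le n$. Hence $q\le2n/r^4$ and $\theta\le2an/r^3\le n$.

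If the formula is satisfiable, Prop. 7 gives
$$\mathcal E_{\rm sig}(D^\circ)+\mathcal E_{\rm noi}(D^\circ)\le\frac12+\frac{C_1}{a^2r^2}+\frac{2C_1a^2}{r^4}\le\frac12+\frac{c_1}{2r^2}.$$
If it is far from satisfiable, the sum of the clipped risks is at least $1/2+c_1/r^2$ for every PSD matrix, because $m/n\ge q/m=r^{-2}$. Dilute the equal mixture of the two environments. Remark 1 and Eq. (1) give
$$F(n,\kappa,s)\ge\frac{pc_1}{4r^2}\gtrsim\min\Big\{\frac1{r^2},\frac{\kappa r}n\Big\}\gtrsim\beta_\kappa(s_*).$$

*Lower bound for $s<s_*$.* Let $\bar s=\lceil s\rceil$ and dilute $\rho_{\rm sig}$ alone, with
$$q=1,\qquad\theta=2C_1^2\bar s/c_1,\qquad m=C_1\bar s\theta .$$
Since $s<n^{1/4}$, we have $\theta\le n$ once $n_0$ is large enough. In the satisfiable case, $\mathcal E_{\rm sig}(D^\circ)\le C_1/\theta^2=c_1/(2m)$. In the other case, $\mathcal E^c_{\rm sig}\ge c_1/m$ on $\mathfrak D_{\lambda/\bar s}\supseteq\mathfrak D_{\lambda/s}$. Therefore
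$$F(n,\kappa,s)\ge\frac{pc_1}{2m}\gtrsim\frac{\min\{1,\kappa/s\}}{s^2}=\beta_\kappa(s).\qquad\blacksquare$$

## 5 EFFICIENT LTL VERSUS BATCH LTL

### 5.1 Statistical Comparison

Let $\hat D_T$ be a global minimizer of $\frac1T\sum_t\mathcal L_{Z_t}$ over $\mathfrak D_\lambda$. Maurer's uniform bound ([16]; see [9, Apps. B and C]) does not use convexity. It shows that, with probability at least $1-\delta$, the difference $\hat{\mathcal E}(\hat D_T)-\hat{\mathcal E}(D_*)$ is at most the sum of the last two terms below. Prop. 4 then gives the following.

**Proposition 8 (Batch LTL Bound).** If $(\rho,\lambda)$ has complexity at most $\kappa$, then with probability at least $1-\delta$,
$$\mathcal E^c(\hat D_T)-\mathcal E(D_*)\le\frac{14\kappa}n+\frac{2\sqrt{2\pi}}{\lambda\sqrt T}+\sqrt{\frac{2\log(2/\delta)}T}.$$

Polynomially many tasks thus contain enough information to reach $O(\kappa/n)$ within the budget. By Thm. 3 and Eq. (1), efficiency costs a factor of at least order $s_*$, which is $n^{1/4}$ for fixed $\kappa$ and large $n$. Processing the tasks incrementally costs only a further constant in the floor.

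### 5.2 Many Examples per Task

The obstruction persists when $n$ grows polynomially with the problem. In this regime no clipping is needed on either side.

**Theorem 9 (Square Root Law).** Fix $1\le s<\infty$ and $\varepsilon\in(0,1]$, and consider the pairs $(\rho,\lambda)$ with $\mathcal E(D_*)\le\varepsilon$.

1. If $n\ge s/\lambda$, then with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal E(\bar D_T)\le\varepsilon+\frac{\sqrt\varepsilon}s+\frac{9s}{\lambda n}+\Delta_T .$$
2. Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient meta algorithm that, for some polynomial $P$ and all $n,T\ge P(d,1/\lambda)$, returns with probability $2/3$ a matrix $D\in\mathfrak D_{\lambda/s}$ with $\mathcal E(D)\le c\sqrt\varepsilon/s$. Here $c>0$ is absolute.

**Proof.** For the first point, use Eq. (2) with $\mathcal E$ in place of $\mathcal E^c$, the last bound of Prop. 4, and the second bound in Prop. 2(2).

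For the second, use $\rho_{\rm sig}$ with $q=1$, $\theta=\lceil\sqrt{C_1/\varepsilon}\,\rceil$ and $m=C_1\lceil s\rceil\theta$. Neither the environment nor $\lambda$ depends on $n$. For all $n\ge\theta$, Prop. 7 gives $\mathcal E(D_*)\le\varepsilon$ in the satisfiable case. In the other case it gives $\mathcal E^c\ge c_1/m\gtrsim\sqrt\varepsilon/s$ on $\mathfrak D_{\lambda/\lceil s\rceil}$. Apply Remark 1. $\blacksquare$

The two bounds match for $\varepsilon\le s^{-2}$. The bound stated in [9, Thm. 2] would give risk $2\varepsilon$ with $s=1$ and polynomial $n$ and $T$. For small $\varepsilon$, this contradicts the second point. Unless $\mathrm{NP}=\mathrm{RP}$, that bound cannot be recovered by a different proof, nor by a different efficient algorithm with output in $\mathfrak D_\lambda$.

### 5.3 The Role of Clipping

Without clipping, rare large inputs act as a validation set that cannot be memorized. At fixed complexity, the floor then does not decrease with $n$ at all.

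**Proposition 10 (Floor without Clipping).** Replace $\mathcal E^c$ by $\mathcal E$ in Def. 1. Unless $\mathrm{NP}=\mathrm{RP}$, the resulting floor is $\Theta(\min\{1,\kappa\})$ for all $n$ above an absolute constant, all $\kappa>0$ and all $s\in[1,\infty]$. The output $D=0$ attains this order.

The proof is in Appendix E.

## 6 CONCLUSION AND FUTURE WORK

We have determined, up to constants and assuming $\mathrm{NP}\ne\mathrm{RP}$, how closely a polynomial time meta algorithm can approach the best representation for Ridge Regression. The answer is polynomially worse than the batch guarantee, and one pass of projected stochastic gradient attains it.

Three questions remain. First, our lower bounds concern meta algorithms that return a matrix for Ridge Regression, and other within-task algorithms might do better. Second, the hard environments have task-dependent input distributions, and we do not know the floor when these coincide. Third, we have not determined how many tasks are needed to reach the floor.

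# APPENDIX

We use some standard identities. For a collection $S$ of weighted examples, let
$$\Sigma_S=\sum_i\omega_ix_ix_i^\top,\qquad b_S=\sum_i\omega_iy_ix_i,\qquad D_S=D^{1/2}\big(I+D^{1/2}\Sigma_SD^{1/2}\big)^{-1}D^{1/2}.$$
The ridge solution is $w_S=D_Sb_S$, and $D_S$ does not depend on the labels. For a concatenation of collections,
$$(D_S)_{S'}=D_{S\cup S'}\preceq D_S\preceq D.\tag{3}$$
If $S_+$ is $S$ together with a point $(x,y)$ of weight $\omega$, then
$$w_{S_+}=w_S+\omega\,(y-\langle w_S,x\rangle)\,D_{S_+}x.\tag{4}$$
For invertible $D$, both follow from $D_S^{-1}=D^{-1}+\Sigma_S$. The general case follows by continuity. Eq. (4) is the classical leave-one-out identity [2].

## A PROOF of Prop. 2

1. Convexity follows from matrix convexity of the inverse. The gradient is $-gg^\top$ with $g=X^\top(XDX^\top+nI)^{-1}\mathbf y$. We have $\|g\|\le1$, since $\|X\|_\infty\le\sqrt n$ and $\|\mathbf y\|\le\sqrt n$. Finally, $0\preceq(I+K)^{-2}\preceq(I+K)^{-1}\preceq I$ and $\|u\|\le1$.

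2. We have $\mathcal S_Z(sD)-\mathcal L_Z(D)=u^\top\psi(K)u$, where for $k\ge0$
$$\psi(k)=\frac{k(k+2-s)}{(1+sk)(1+k)^2}\le\frac k{(1+sk)(1+k)}\le\frac1{s(1+k)}.$$
If $\psi(k)>0$, then $k>\max\{0,s-2\}$, so $1+k\ge s/2$ and $1+sk\ge s^2/4$. Hence $\psi(k)\le\min\{2/s^2,8k/s^3\}$ for all $k\ge0$. Since $u^\top(I+K)^{-1}u\le\mathcal L_Z(D)^{1/2}$,
$$\mathcal S_Z(sD)-\mathcal L_Z(D)\le\min\Big\{\frac2{s^2},\ \frac{8\operatorname{tr}K}{s^3},\ \frac{\mathcal L_Z(D)^{1/2}}s\Big\}.$$
Take expectations, using $\mathbb E\operatorname{tr}K=\operatorname{tr}(DC_\rho)\le\kappa$ and Jensen's inequality. $\blacksquare$

## B PROOF of Prop. 4

Let $w$ and $w'$ be the ridge solutions on independent datasets $Z,Z'\sim\mu^n$. By optimality,
$$\mathcal R_Z(w)+w^\top D^\dagger w\le\mathcal R_Z(w')+w'^\top D^\dagger w'.$$
The two penalties have the same expectation, so $\hat{\mathcal E}(D)\le\mathcal E(D)$.

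Now draw $n+1$ examples from a random task, and give each the weight $1/n$. With $X$ and $\mathbf y$ referring to this larger sample, put
$$H=XDX^\top(XDX^\top+nI)^{-1},\qquad h_i=H_{ii},\qquad r=(I-H)\mathbf y .$$
Then $0\preceq H\prec I$ and $\|r\|^2\le n+1$. Since $H\preceq XDX^\top/n$, we have $\mathbb Eh_i\le\eta:=\operatorname{tr}(DC_\rho)/n$. Set $Q=\mathbb E\|r\|^2/(n+1)\le1$.

Let $Z^i$ be the sample without example $i$. By Eq. (4), the residual of $A_D(Z^i)$ is $\ell_i=r_i/(1-h_i)$ at example $i$, and $r_j+H_{ij}\ell_i$ at example $j\ne i$.

*Test error.* The clipped residual $e_i$ at example $i$ satisfies $|e_i|\le\min\{2,|\ell_i|\}$. Thus $r_i^2\ge(1-h_i)^2e_i^2\ge e_i^2-8h_i$, and
$$\mathcal E^c(D)\le Q+8\eta.\tag{5}$$
Also, $1/(1-h_i)\le[(I-H)^{-1}]_{ii}\le1+\operatorname{tr}(D)/n$. If $\operatorname{tr}D\le n$, this gives
$$\mathcal E(D)\le\big(1+\operatorname{tr}(D)/n\big)^2Q\le Q+3\operatorname{tr}(D)/n.\tag{6}$$

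*Training error.* From $H^2\preceq\|H\|_\infty H$ we get $\sum_{j\ne i}H_{ij}^2\le\|H\|_\infty h_i(1-h_i)$. Hence
$$n\mathcal L_{Z^i}(D)\ge\|r\|^2-r_i^2-2\|r\|\,\|H\|_\infty^{1/2}\sqrt{h_i}\,\frac{|r_i|}{\sqrt{1-h_i}} .$$
Cauchy–Schwarz for the form $I-H$ gives $r_i^2/(1-h_i)\le\mathbf y^\top(I-H)\mathbf y\le n+1$. Therefore
$$\sum_i\frac{r_i^2}{1-h_i}=\|r\|^2+\sum_ih_i\frac{r_i^2}{1-h_i}\le(n+1)(1+\operatorname{tr}H).$$
Sum the lower bounds over $i$ and apply Cauchy–Schwarz again. Since $\|H\|_\infty(1+\operatorname{tr}H)\le2\operatorname{tr}H$,
$$n\sum_i\mathcal L_{Z^i}(D)\ge n\|r\|^2-2\sqrt2\,(n+1)\operatorname{tr}H .$$
Divide by $n(n+1)$ and take expectations. As $\mathbb E\operatorname{tr}H\le2n\eta$, we obtain $Q\le\hat{\mathcal E}(D)+6\eta$. The claims follow from Eqs. (5) and (6), together with $\eta\le\operatorname{tr}(D)/n$. $\blacksquare$

## C PROOF of Lemma 6

### C.1 Construction

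Add two new variables to every clause, as positive literals. The original clause is satisfied if and only if these can be set so that exactly three of the five literals are true. Let $N\lesssim M$ be the total number of variables.

The space $\mathbb R^{d_0}$ has a coordinate $0$, and coordinates $v$ and $v'$ for each variable $v$. With $L=\lceil\sqrt M\rceil$, rescale the standard basis to
$$f_0=\frac{e_0}{3L},\qquad f_v=\frac{e_v}3,\qquad f_{v'}=\frac{e_{v'}}3,$$
and set $\tau=9L^2+45N/4$.

An extended clause has variables $v_1,\dots,v_5$ and literal signs $\eta_1,\dots,\eta_5\in\{\pm1\}$. It contributes one copy each of T1, T2 and T7 below, and one copy of T3–T6 for each of its five variables $v$. This makes 23 tests per clause.

| | $(x_1,y_1)$ | $(x_2,y_2)$ | $(x_0,y_0)$ |
|---|---|---|---|
| T1 | $(f_0,1)$ | $(0,0)$ | $(f_0,1)$ |
| T2 | $(0,0)$ | $(f_0,1)$ | $(f_0,1)$ |
| T3 | $(f_0+f_v,1)$ | $(0,0)$ | $(f_0-f_v,0)$ |
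| T4 | $(f_0,1)$ | $(0,0)$ | $(f_{v'},\frac14)$ |
| T5 | $(f_v,1)$ | $(0,0)$ | $(f_{v'}-f_0,0)$ |
| T6 | $(f_0,1)$ | $(f_v,0)$ | $(f_{v'},0)$ |
| T7 | $(f_0,1)$ | $(0,0)$ | $(\sum_l\eta_lf_{v_l},\frac12)$ |

Every input has norm at most $1$ and at most five nonzero coordinates. Hence $\Sigma_i\preceq5\operatorname{diag}(\Sigma_i)$. Coordinate $0$ has squared size at most $1/M$, and every other coordinate occurs in at most 25 tests. Thus $\|\Sigma_i\|_\infty\lesssim1/M\lesssim1/\tau$, which is point 1.

### C.2 Satisfiable Formulas

Take an assignment with exactly three true literals in each extended clause. Let $\chi_v=\frac12$ if $v$ is true and $\chi_v=-\frac12$ otherwise. Define $\Phi:\mathbb R^{d_0}\to\mathbb R^2$ by
$$\Phi f_0=(1,0),\qquad\Phi f_v=(\chi_v,\sqrt3/2),\qquad\Phi f_{v'}=\chi_v\,\Phi f_v .$$
Then $G^\circ=\Phi^\top\Phi$ has trace $\tau$.

For a given test write $\phi_i=\Phi x_i$. The triples $(\phi_0,\phi_1,\phi_2)$ belong to a finite set that does not depend on the formula. In particular $\|\phi_0\|\lesssim1$, and the constants below are absolute.

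Let $z^\circ$ be the vector in $\operatorname{span}(\phi_1,\phi_2)$ that fits the two support labels. It also fits the query:

- for T1 and T2 this is immediate;
- for T3, because $\|\Phi f_v\|=\|\Phi f_0\|$;
- for T4, because $\chi_v^2=\frac14$;
- for T5, because $\langle\Phi f_v,\Phi f_{v'}\rangle=\chi_v=\langle\Phi f_v,\Phi f_0\rangle$;
- for T6, because $\Phi f_{v'}$ is parallel to $\Phi f_v$;
- for T7, because $\sum_l\eta_l\chi_{v_l}=\frac12$.

The ridge solution is therefore $w=\Phi^\top z$, with
$$z^\circ-z=W^{-1}z^\circ,\qquad W=I+\theta\sum_{i=0}^2\omega_i\phi_i\phi_i^\top .$$
It suffices to show $\|W^{-1}z^\circ\|\lesssim1/(1+\theta\min\{\omega_1,\omega_2\})$. For T6 this holds because $\phi_1$ and $\phi_2$ span $\mathbb R^2$.

In the other tests there is one nonzero support feature $\phi$. We have $z^\circ=\phi/\|\phi\|^2$ and $W=I+a\phi\phi^\top+b\phi_0\phi_0^\top$, where $a\ge\theta\min\{\omega_1,\omega_2\}$ and $b\ge0$. If $\phi_0$ is parallel to $\phi$, then $z^\circ$ is an eigenvector of $W$ with eigenvalue at least $1+a\|\phi\|^2$. Otherwise,
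$$\det W=1+a\|\phi\|^2+b\|\phi_0\|^2+ab\det(\phi,\phi_0)^2\gtrsim(1+a)(1+b).$$
In dimension two the adjugate is linear, and $\operatorname{adj}(\phi\phi^\top)\phi=0$. So $\|\operatorname{adj}(W)z^\circ\|\lesssim1+b$, and $\|W^{-1}z^\circ\|\lesssim1/(1+a)$. This proves point 2.

### C.3 Formulas Far from Satisfiable

Fix $G,\omega_1,\omega_2$ and write $g_{ab}=f_a^\top Gf_b$. Declare $v$ true when $g_{0v}>0$. We show that, for a small enough absolute $\epsilon_0$, a clause is satisfied whenever none of its 23 tests fails. Point 3 follows with $\alpha=\zeta/23$.

Tests T1 and T2 give $\omega_ig_{00}/(1+\omega_ig_{00})\ge1-\epsilon_0$ for $i=1,2$, so $g_{00}>0$. Dividing $G$ by $g_{00}$ and multiplying the weights by $g_{00}$ changes no prediction. We may therefore assume $g_{00}=1$, and then $\nu_i:=1/\omega_i=O(\epsilon_0)$.

With the single support point $(x_1,1)$, the prediction is $x_0^\top Gx_1/(x_1^\top Gx_1+\nu_1)$. Since $2|g_{0v}|\le1+g_{vv}$, test T3 gives
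$$|1-g_{vv}|\le\epsilon_0(2+2g_{vv}+\nu_1).$$
Hence $g_{vv}=1+O(\epsilon_0)$ and $g_{0v}=O(1)$. Tests T4 and T5 then give
$$g_{0v'}=\tfrac14+O(\epsilon_0),\qquad g_{vv'}=g_{0v}+O(\epsilon_0).$$
The prediction in T6 is
$$\frac{g_{0v'}(g_{vv}+\nu_2)-g_{vv'}\,g_{0v}}{(1+\nu_1)(g_{vv}+\nu_2)-g_{0v}^2}.$$
The denominator is positive and at most $1+O(\epsilon_0)$, so the numerator is $O(\epsilon_0)$. This means $g_{0v}^2=\frac14+O(\epsilon_0)$.

Finally, T7 gives $\sum_l\eta_lg_{0v_l}=\frac12+O(\epsilon_0)$. The integer $\sum_l\eta_l\operatorname{sign}(g_{0v_l})$ is thus $1+O(\epsilon_0)$, and so equals $1$. Exactly three literals are true, and at least one of them belongs to the original clause. $\blacksquare$

## D PROOF of Prop. 7

Let $n_j$ and $n_{k,i}$ count the training examples in query slot $j$ and support slot $(k,i)$. The sequence of slots is independent of the tests, the active blocks and the multipliers. In a noise task, let $\bar\xi_j$ be the mean of the $n_j$ training labels in query slot $j$. We use the convention $0/0=0$.

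### D.1 Complexity

Both covariances are block diagonal, with blocks dominated by $\frac1{2m}\Sigma_0+\frac1{4m}(\Sigma_1+\Sigma_2)$. By Lemma 6(1), their norms are $O(1/(m\tau))=O(\theta\lambda)$. This is point 1.

### D.2 Satisfiable Formulas

Let $D^\circ$ be block diagonal with all blocks equal to $\theta G^\circ$. Its trace is $1/\lambda$, and Ridge Regression decouples across blocks.

Let $Y$ be binomial with parameters $n$ and $b$. Then $\mathbb E[1/((Y+1)(Y+2))]\le(nb)^{-2}$. Since $\theta\le n$, we have $1+\theta Y/n\ge\theta(1+Y)/n$, so
$$\mathbb E\,(1+\theta Y/n)^{-2}\le\frac2{(\theta b)^2}.\tag{7}$$

In a signal task, the solution vanishes on inactive blocks and makes no error there. In block $j_k$, Lemma 6(2) and linearity in the labels bound each squared residual by a constant times $\sum_{i=1}^2(1+\theta n_{k,i}/n)^{-2}$. Eq. (7) with $b=1/(4q)$ gives $\mathcal E_{\rm sig}(D^\circ)\lesssim q^2/\theta^2$.

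In a noise task, the prediction at $x_{j,0}$ has absolute value at most $(\theta n_j/n)\,x_{j,0}^\top G^\circ x_{j,0}\,|\bar\xi_j|$. Its second moment is
$$O\big(\theta^2\,\mathbb En_j/n^2\big)=O\big(\theta^2/(mn)\big).$$
The test label is an independent sign, so point 2 follows.

### D.3 Formulas Far from Satisfiable

Fix any PSD matrix $D$, not necessarily block diagonal. Generate a signal dataset $Z$ and a noise dataset $Z'$ from the same tests and the same sequence of slots. Define the leverages
$$h_j=\frac{n_j}n\,x_{j,0}^\top D_{Z'}\,x_{j,0}\in[0,1],\qquad\bar h=\frac1m\sum_{j=1}^m\mathbb Eh_j .$$
The $h_j$ depend only on the tests and the slots. They are therefore independent of the choice of active blocks, and $\mathbb Eh_{j_k}=\bar h$ for every $k$.

**Large leverage is costly on noise tasks.** Condition on the tests and the slots. The prediction at $x_{j,0}$ is $h_j\bar\xi_j+V_j$, where $V_j$ depends only on the labels in other slots.

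The variable $U=h_j\bar\xi_j$ is symmetric, independent of $V_j$, and bounded by $1$. Also $\max\{|V_j+U|,|V_j-U|\}\ge|U|$. The clipped prediction thus has second moment at least $\mathbb EU^2/2=h_j^2/(2n_j)$. By Cauchy–Schwarz and $\mathbb En_j=n/(2m)$,
$$\mathcal E^c_{\rm noi}(D)\ge\frac12+\frac1{4m}\sum_j\mathbb E\frac{h_j^2}{n_j}\ge\frac12+\frac{m\,\bar h^2}{2n}.\tag{8}$$

**Small leverage is costly on signal tasks.** Fix $k$ and write $j=j_k$. Split $Z$ into the examples from query slot $j$, the collection $S'$ from support slots $(k,1)$ and $(k,2)$, and the rest, $S$.

Condition on the slots, the active blocks, all tests except $\mathsf t_j$, and all multipliers except $\sigma_k$. This fixes $S$, the $j$-th diagonal block $G$ of $D_S$, and the weights $\omega_i=n_{k,i}/n$. The test $\mathsf t_j$ and the multiplier $\sigma_k$ remain uniform and independent. By Eq. (3),
$$w_{S\cup S'}=D_{S\cup S'}\,b_S+(D_S)_{S'}\,b_{S'} .$$

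The first summand does not depend on $\sigma_k$. The second is the ridge solution on $S'$ with representation $D_S$. Its prediction at $x_{j,0}$ involves only $D_S$-inner products of vectors in block $j$. That prediction therefore equals $\sigma_k\hat y$, where $\hat y$ is the query prediction of the test $\mathsf t_j$ at $(G,\omega_1,\omega_2)$. Consequently
$$R:=\sigma_ky_{j,0}-\langle w_{S\cup S'},x_{j,0}\rangle=\sigma_k(y_{j,0}-\hat y)-V,$$
where $V$ does not depend on $\sigma_k$.

By Lemma 6(3), $|y_{j,0}-\hat y|>\epsilon_0$ with probability at least $\alpha$. In that case, $|R|>\epsilon_0/2$ for at least one of the two values of $\sigma_k$. Removing the conditioning, $\mathbb P(|R|>\epsilon_0/2)\ge\alpha/2$.

Now restore the $n_j$ copies of the query. By Eq. (4), the residual of $A_D(Z)$ at the query is $(1-h')R$, where
$$h'=\frac{n_j}n\,x_{j,0}^\top D_Z\,x_{j,0}.$$
The inputs of $Z$ include all nonzero inputs of $Z'$, so Eq. (3) gives $h'\le h_j$. By Markov's inequality, $\mathbb P(h_{j_k}>1/2)\le2\bar h$.

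The residual thus exceeds $\epsilon_0/4$ in absolute value with probability at least $\alpha/2-2\bar h$. This remains true after clipping, because the label lies in $[-\frac12,\frac12]$. The $q$ active query slots have total probability $q/(2m)$, so
$$\mathcal E^c_{\rm sig}(D)\ge\frac{\epsilon_0^2\,q}{32\,m}\Big(\frac\alpha2-2\bar h\Big).\tag{9}$$

**Conclusion.** If $\bar h\le\alpha/8$, Eq. (9) gives $\mathcal E^c_{\rm sig}(D)\gtrsim q/m$. Otherwise, Eq. (8) gives $\mathcal E^c_{\rm noi}(D)-\frac12\gtrsim m/n$. This proves the first claim of point 3.

If $D\in\mathfrak D_{\lambda/s}$, then $D_{Z'}\preceq D$ and Lemma 6(1) give
$$\bar h\le\frac1{2m^2}\sum_j\mathbb E\big[x_{j,0}^\top Dx_{j,0}\big]\le\frac{\|\Sigma_0\|_\infty\operatorname{tr}D}{2m^2}\lesssim\frac{s\theta}m .$$
For $C_1$ large enough, $m\ge C_1s\theta$ forces $\bar h\le\alpha/8$. Eq. (9) then proves the second claim. $\blacksquare$

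## E PROOF of Prop. 10

We have $\mathcal E(0)\le1$. Since $1-(1+k)^{-2}\le2k$ for $k\ge0$, also
$$\mathcal E(0)=\hat{\mathcal E}(0)\le\hat{\mathcal E}(D_*)+2\kappa\le\mathcal E(D_*)+2\kappa .$$
This is the upper bound.

For the lower bound, each test of Appendix C has exactly one support input $\bar x$ with label $1$. Let $B=\lceil\sqrt{2n}\,\rceil$, and let a uniformly random test define a task as follows. With probability $B^{-2}$ the task returns the rare point $(B(x_0-y_0\bar x),0)$. Otherwise it returns one of the two support points, uniformly.

Put $1/\lambda=\theta\tau$ with $\theta\le n$. By Lemma 6(1), the complexity is $O(\theta)$. Dividing all inputs by $2B$ and multiplying all representations and the budget by $4B^2$ puts the inputs in the unit ball. It changes neither the risks nor the complexity.

Suppose the formula is satisfiable. The argument of Appendix C.2 applies with $\phi_0$ replaced by $\Phi(x_0-y_0\bar x)$. Indeed, $z^\circ$ fits this feature with label $0$, it ranges over a finite set, and the factor $B$ only changes its weight. The risk of $w=\Phi^\top z$ is $O(\|z-z^\circ\|^2)$. Eq. (7) then gives $\mathcal E(\theta G^\circ)\lesssim\theta^{-2}$.

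Suppose the formula is far from satisfiable, and fix any PSD matrix $D$. With probability at least $1/2$, the training set contains no rare point. Given such a sequence of slots, the test fails with probability at least $\alpha$. In that case, one of $|\langle w,x_0-y_0\bar x\rangle|$ and $|\langle w,\bar x\rangle-1|$ exceeds $\epsilon_0/2$, so the risk is at least $\epsilon_0^2/16$. Hence $\mathcal E(D)\ge\alpha\epsilon_0^2/32$.

Choose $\theta$ to be a large absolute constant, and dilute as in the proof of Thm. 3. The resulting gap is of order $\min\{1,\kappa\}$. For fixed $n$, the risk $\mathcal E(D)$ can be computed exactly in polynomial time by enumerating tasks and datasets. The argument of Remark 1 then applies. $\blacksquare$
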